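# A square-root law for Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the error of nonnegative matrix factorization in terms of singular values alone. Every nonnegative matrix of rank $r$, whatever its size, lies within relative Frobenius error $\epsilon$ of a sum of $\exp(O(\sqrt r/\epsilon))$ nonnegative rank-one matrices. The usual covering argument gives an exponent linear in $r$. We prove similar bounds for matrices of full rank, in terms of any Schatten $p$-norm with $p\le1$. For each fixed $\epsilon\le 1/30$, the square root is optimal in all these bounds. The proof is a descent on partitions of the matrix into blocks. We also give consequences for rank-one residue methods, mixtures of product distributions and communication complexity.

## 1 Introduction

When the columns of a data matrix $A\in\mathbb R^{m\times n}$ are approximated by combinations of $k$ basis vectors, the singular values of $A$ tell us exactly which error can be reached. For nonnegative data one often wants the basis vectors and the coefficients to be nonnegative too. This is Nonnegative Matrix Factorization (NMF), and its optimal error is
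$$
e_k(A)=\min\{\|A-UV^T\|_F:\ U\in\mathbb R_+^{m\times k},\ V\in\mathbb R_+^{n\times k}\}.
$$
Computing it is NP-hard [18], even for $k=2$ [17].

In their study of descent methods, Ho, Van Dooren and Blondel [10, Section 3] compare four approximations: the nonnegative part of the truncated Singular Value Decomposition (SVD), the truncated SVD itself, the best NMF, and a stationary point of the NMF problem. The errors increase in this order, so the singular values bound $e_k(A)$ from below. We ask for a bound from above. How many nonnegative terms are needed to approximate a matrix that has few significant singular values?

For exact factorization there is no such bound, since matrices of rank three can require arbitrarily many terms [1]. For a fixed relative error, a covering argument gives $\exp(O(r))$ terms at rank $r$, and we know of no earlier general bound with a sublinear exponent. Lower bounds for this approximate problem were studied by Fawzi and Parrilo [5]. More is known for matrices with entries in $\{0,1\}$. Lovett [13] showed that they split into $\exp(O(\sqrt r\log r))$ constant blocks, and Sudakov and Tomon [15] removed the logarithm. Related results for integer matrices are in [11]. These proofs use the discreteness of the entries to find an exactly constant block. The partition then comes from an argument of Nisan and Wigderson [14], in which such a block lowers the rank. That step is not available for real data.

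We write $\sigma_1\ge\sigma_2\ge\dots$ for singular values, $\|A\|_p=(\sum\sigma_i^p)^{1/p}$ for the Schatten (quasi-)norms, and $\|A\|_*=\|A\|_1$ for the nuclear norm. The Euclidean norm of a vector is $|x|$, and $[\,\cdot\,]_+$ is the nonnegative part. Logarithms are natural and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. The letter $C$ denotes an absolute constant that may change from line to line.

Our main result, Theorem 5.2, implies that for every $A\ge0$ and $k\ge2$,
$$
e_k(A)\le C\,\frac{\sqrt{\operatorname{rank}A}}{\log k}\,\|A\|_F
\qquad\text{and}\qquad
e_k(A)^2\le C\,\frac{\|A\|_F\|A\|_*}{\log k}. \tag{1}
$$
Together with a matching example, this shows that the worst-case number of terms for a fixed small relative error is $\exp(\Theta(\sqrt r))$.

Section 2 states the problem and collects some facts on blocks. Section 3 describes the descent method, and Section 4 shows what nonnegativity implies for the blocks it produces. The error bounds and their variants are in Section 5. Section 6 contains the examples that prove optimality.

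## 2 Low-rank matrix approximation

For $A\ne0$ define the *effective ranks*
$$
\rho_p(A)=\left(\frac{\|A\|_p}{\|A\|_F}\right)^{2p/(2-p)}\quad(0<p\le1),\qquad \rho_0(A)=\operatorname{rank}A .
$$
By Hölder's inequality, $1\le\rho_p(A)\le\operatorname{rank}A$.

**Problem 1.** Given $p$, $\rho$ and $\epsilon\in(0,1)$, find the least $k$ such that $e_k(A)\le\epsilon\|A\|_F$ for all nonnegative matrices $A$, of all sizes, with $\rho_p(A)\le\rho$.

Let us recall the covering argument. If $A$ has rank $r$, its normalized nonzero columns lie on a sphere in an $r$-dimensional space. A maximal $\epsilon$-separated subset of them has at most $(3/\epsilon)^r$ elements. Replacing each column by a multiple of the nearest element gives relative error at most $\epsilon$.

We will group rows as well as columns. A *block* is a product $R=I\times J$ of nonempty sets of rows and columns, and $A[R]$ is the corresponding submatrix. A *cut* divides one block in two, by splitting either its rows or its columns into two arbitrary nonempty sets. A *partition* is a family of blocks obtained from the whole matrix by successive cuts.

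A nonnegative matrix $B$ has a nonnegative pair of dominant singular vectors, so $e_1(B)^2=\sum_{i\ge2}\sigma_i(B)^2$. A partition $\mathcal P$ with at most $k$ blocks therefore gives
$$
e_k(A)\le E(\mathcal P):=\Big(\sum_{R\in\mathcal P}e_1(A[R])^2\Big)^{1/2}.
$$
We also put $T(B)=\sum_{i\ge2}\sigma_i(B)$.

**Lemma 2.1.** *Let $A\ge0$, $\|A\|_F=1$, $p\in[0,1]$ and $a=p/(2-p)$. Every partition satisfies*
$$
\sum_R T(A[R])^2\le\rho_p(A)\,E(\mathcal P)^{2-2a}.
$$

*Proof.* For $p=0$ this is the Cauchy–Schwarz inequality. Let $p>0$. The function $M\mapsto(\operatorname{tr}M^{p/2})^{2/p}$ is concave and homogeneous on positive semidefinite matrices, hence superadditive. A cut of $B$ splits $B^TB$ or $BB^T$ into a sum of two such matrices. It follows that $\sum_R\|A[R]\|_p^2\le\|A\|_p^2$.

Hölder's inequality gives $T(B)\le\|B\|_p^a\,e_1(B)^{1-a}$. Square this, sum over the blocks, and apply Hölder's inequality again. ∎

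**Lemma 2.2.** *Any $N\ge1$ blocks of a partition belong to a partition with at most $5N-2$ blocks.*

*Proof.* At most two cuts isolate any given block, and they leave at most two other blocks. This settles $N=1$. For $N\ge2$, isolate the smallest block of the cutting tree that contains all the given ones. Its children contain $N_1,N_2\ge1$ of them. Induction gives at most $2+(5N_1-2)+(5N_2-2)$ blocks. ∎

## 3 Descent on partitions

### 3.1 Weighted blocks

Let $K$ be a real matrix, and let $\mu,\nu$ be probability vectors on its rows and columns. We view $K$ as a random variable under $\mu\times\nu$ and write
$$
K_{ij}=\bar K+\alpha_i+\beta_j+K^\circ_{ij},
$$
where $\bar K$ is the mean, $\alpha$ and $\beta$ have mean zero, and all row and column means of $K^\circ$ vanish. Let $s_1(\mu,\nu)\ge s_2(\mu,\nu)\ge\dots$ be the singular values of the matrix $(\sqrt{\mu_i}K^\circ_{ij}\sqrt{\nu_j})$. Put
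$$
\Phi(\mu,\nu)=\sum_l s_l(\mu,\nu),\qquad v(\mu,\nu)=\sum_l s_l(\mu,\nu)^2=\mathbb E(K^\circ)^2 .
$$
From now on the reference weights $\mu,\nu$ are positive. A block $R=I\times J$ has weight $|R|=\mu(I)\nu(J)$. The quantities $\bar K(R)$, $\Phi(R)$ and $v(R)$ are computed with $\mu$ conditioned on $I$ and $\nu$ conditioned on $J$.

For a parameter $L>0$, we descend on the function
$$
M(\mathcal P)=\sum_R|R|\,\Phi(R)+\frac1L H(\mathcal P),\qquad H(\mathcal P)=\sum_R|R|\log\frac1{|R|}.
$$

> **Algorithm 1 (Split)**
> 1. Let $\mathcal P$ consist of the whole matrix.
> 2. While some cut strictly decreases $M(\mathcal P)$, perform it.

There are finitely many partitions, so the algorithm stops. Since $M$ never increases, the output satisfies
$$
H(\mathcal P)\le L\,\Phi(\mu,\nu). \tag{2}
$$
Each of its blocks is *$L$-stable*, meaning that no cut of that block decreases $M$. This property depends only on the block and its conditional weights.

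Refining until a potential stops improving is the method of the regularity lemma of Frieze and Kannan [7]. Decompositions of measures with a bounded entropy cost appear in the work of Eldan [4]. The choice that matters here is the nuclear norm as potential. It takes the place of the rank in [14].

### 3.2 Stable blocks

The next lemma says that the singular values of a stable block cannot all be made small by a moderate change of weights.

**Lemma 3.1.** *Let $K$, with weights $\mu,\nu$, be an $L$-stable block, and write $s_l=s_l(\mu,\nu)$. For any probability vectors $\mu',\nu'$, with $D=D(\mu'\|\mu)+D(\nu'\|\nu)$, we have*
$$
\sum_l\big[s_l-2s_1(\mu',\nu')\big]_+\le\frac{12+4D}{L}.
$$

*Proof.* We may assume $K^\circ\neq0$. The SVD gives $K^\circ_{ij}=\langle x_i,y_j\rangle$, where $x$ and $y$ have mean zero and the same covariance matrix $\Sigma=\operatorname{diag}(s_l)$ under $\mu$ and $\nu$. Let $\Sigma_{\mu'}$ and $\Sigma_{\nu'}$ be their covariance matrices under $\mu'$ and $\nu'$.

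The centered part of $K$ for the new weights is $\langle x_i-\mathbb E_{\mu'}x,\ y_j-\mathbb E_{\nu'}y\rangle$. Hence the nonzero $s_l(\mu',\nu')$ are the nonzero singular values of $\Sigma_{\mu'}^{1/2}\Sigma_{\nu'}^{1/2}$.

Define
$$
\Delta(\mu')=\mathbb E_{\mu'}|x|^2+\operatorname{tr}\Sigma-2\Phi(\mu',\nu).
$$
Minimizing over orthogonal matrices $O$ gives
$$
\min_O\|\Sigma_{\mu'}^{1/2}O-\Sigma^{1/2}\|_F^2
=\operatorname{tr}\Sigma_{\mu'}+\operatorname{tr}\Sigma-2\|\Sigma_{\mu'}^{1/2}\Sigma^{1/2}\|_*\le\Delta(\mu'). \tag{3}
$$
In particular $\Delta\ge0$. The function $\Delta$ is also convex. Indeed, $\Sigma_{\mu'}$ is concave in $\mu'$ for the semidefinite order, and $\Phi(\mu',\nu)=\operatorname{tr}(\Sigma^{1/2}\Sigma_{\mu'}\Sigma^{1/2})^{1/2}$ is monotone and concave in $\Sigma_{\mu'}$.

We first bound $\Delta$ at the conditional weights $\mu_I$ of a set $I$ of rows. Let $w=\mu(I)\in(0,1)$. Since $\mathbb E_\mu|x|^2=\operatorname{tr}\Sigma=\Phi(\mu,\nu)$, stability gives
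$$
\begin{aligned}
w\Delta(\mu_I)+(1-w)\Delta(\mu_{I^c})
&=2\big(\Phi(\mu,\nu)-w\Phi(\mu_I,\nu)-(1-w)\Phi(\mu_{I^c},\nu)\big)\\
&\le\frac2L\Big(w\log\frac1w+(1-w)\log\frac1{1-w}\Big).
\end{aligned}
$$
Thus $\Delta(\mu_I)\le\frac2L(1+\log\frac1w)$. This also holds for $w=1$, because $\Delta(\mu)=0$.

For general $\mu'$, put $f=\mu'/\mu$, $I_t=\{f>t\}$ and $w_t=\mu(I_t)$. Then $w_t$ is a probability density on $(0,\infty)$, and $\mu'=\int w_t\,\mu_{I_t}\,dt$. Its divergence from the density $(1+t)^{-2}$ is nonnegative, so
$$
\int w_t\log\frac1{w_t}\,dt\le2\int w_t\log(1+t)\,dt\le2\,\mathbb E_\mu[f\log(1+f)]\le2D(\mu'\|\mu)+2 .
$$
Convexity now yields
$$
\Delta(\mu')\le\frac{6+4D(\mu'\|\mu)}L. \tag{4}
$$

The same reasoning applies to the columns. By (3) and (4), there are orthogonal matrices $O,O'$ with
$$
\Sigma_{\mu'}^{1/2}O=\Sigma^{1/2}+P,\qquad \Sigma_{\nu'}^{1/2}O'=\Sigma^{1/2}+Q,\qquad \|P\|_F^2+\|Q\|_F^2\le\frac{12+4D}L .
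$$
The matrix $(\Sigma^{1/2}+P)^T(\Sigma^{1/2}+Q)$ has spectral norm $s_1(\mu',\nu')$. For any three vectors,
$$
\langle a+b,a+b'\rangle=\Big|a+\frac{b+b'}2\Big|^2-\frac{|b-b'|^2}4\ge\frac{|a|^2-|b|^2-|b'|^2}2 .
$$
Applied to the $l$th diagonal entry of that matrix, this gives
$$
s_l-2s_1(\mu',\nu')\le|P_{:l}|^2+|Q_{:l}|^2 .
$$
Take nonnegative parts and sum over $l$. ∎

**Remark 1.** The left side of (3) is the squared Bures–Wasserstein distance [2]. Inequality (4) is thus an analogue of Talagrand's transportation inequality [16] that involves only the first two moments.

## 4 Nonnegativity constraint

So far the entries of $K$ could have either sign. We now use the fact that no change of weights can make the mean of a nonnegative matrix negative. Lowering the mean step by step is also the strategy of [15] for Boolean matrices. On a stable block, Lemma 3.1 tells us how long such a decrease can be sustained.

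**Theorem 4.1.** *If $K\ge0$, every $L$-stable block $R$ satisfies*
$$
v(R)\le\frac{48\,\bar K(R)}L+\frac{576}{L^2}.
$$

*Proof.* Work inside $R$, with the notation of Lemma 3.1, and assume $v=v(R)>0$. The function $G(s)=\sum_l[s_l-s]_+$ is continuous and decreases strictly to zero on $[0,s_1]$. For $t\ge0$, define $\kappa(t)>0$ by
$$
G(3\kappa(t))=\frac{12+4t}L
$$
when the right side is less than $G(0)$, and put $\kappa(t)=0$ otherwise. Then $\kappa$ is continuous and nonincreasing, so $\psi(t)=\int_0^t\kappa$ is concave.

Choose probability vectors $\mu',\nu'$ that minimize
$$
\mathbb E_{\mu'\times\nu'}K+\psi\big(D(\mu'\|\mu)+D(\nu'\|\nu)\big).
$$
Let $D$ be the sum of the two divergences at the minimizer. Comparing with $(\mu,\nu)$ and using $K\ge0$, we get
$$
\psi(D)\le\bar K(R). \tag{5}
$$

We claim that $s':=s_1(\mu',\nu')\le\kappa(D)$. If $s'>0$, take dominant singular functions $f,g$ of the centered matrix. They have mean zero and variance one under $\mu'$ and $\nu'$, and $\mathbb E_{\mu'\times\nu'}[f_iK_{ij}g_j]=s'$. For small $\tau$, consider the two pairs of probability vectors
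$$
\big((1\pm\tau f)\mu',\ (1\mp\tau g)\nu'\big).
$$
Averaged over the two signs, the mean of $K$ decreases by $\tau^2s'$, and the sum of the divergences increases by $\tau^2+O(\tau^4)$. Minimality and the concavity of $\psi$ give
$$
0\le-\tau^2s'+\kappa(D)\big(\tau^2+O(\tau^4)\big),
$$
which proves the claim.

If $\kappa(D)>0$, the claim and Lemma 3.1 give $G(2\kappa(D))\le G(3\kappa(D))$. This is impossible, since $3\kappa(D)<s_1$. Therefore $\kappa(D)=0$, and
$$
\psi(D)=\int_0^\infty\kappa(t)\,dt=\frac1{12}\int_0^{s_1}[L\,G(s)-12]_+\,ds\ge\frac{Lv}{24}-s_1 .
$$
Together with (5) and $s_1\le\sqrt v$, this gives
$$
v\le\frac{24\bar K(R)}L+\frac{24\sqrt v}L\le\frac{24\bar K(R)}L+\frac v2+\frac{288}{L^2}.
$$
The result follows. ∎

## 5 Approximation by rank-one blocks

### 5.1 One refinement

Inequality (2) controls the entropy of a partition, whereas we need to control its number of blocks. Blocks of small weight cannot simply be discarded, because they may contain large entries. We therefore run Algorithm 1 on them again, with geometrically decreasing values of $L$.

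**Lemma 5.1.** *Let $B\ge0$ and let $c\ge1$ be an integer. There is a partition with at most $e^{40c}$ blocks such that*
$$
\sum_Re_1(B[R])^2\le C\left(\frac{\|B\|_F\,T(B)}c+\frac{\|B\|_F^2+T(B)^2}{c^2}\right).
$$

*Proof.* Let $B$ be $m\times n$ with $\|B\|_F=1$, and write $T=T(B)$. If $T=0$ or $T>c$, a single block suffices. Assume $0<T\le c$.

*Choice of weights.* The SVD gives $B=ab^T+XY^T$ with $a,b\ge0$, $|a|^2=|b|^2=\sigma_1\le1$ and $\|X\|_F^2=\|Y\|_F^2=T$. Define positive numbers $g_i,h_j$ by
$$
g_i^2=a_i^2+\frac{|X_{i:}|^2}T+\frac1m,\qquad h_j^2=b_j^2+\frac{|Y_{j:}|^2}T+\frac1n .
$$
Both families of squares sum to $W=\sigma_1+2\in[2,3]$. Put $\mu_i=g_i^2/W$, $\nu_j=h_j^2/W$ and
$$
K_{ij}=\frac{B_{ij}}{g_ih_j}=\tilde a_i\tilde b_j+\langle\tilde x_i,\tilde y_j\rangle,
$$
where the tildes denote division by $g_i$ or $h_j$. Then $\tilde a_i,\tilde b_j\in[0,1]$ and $|\tilde x_i|^2,|\tilde y_j|^2\le T$. Consequently $0\le K\le2c$. Also $\mathbb EK^2=W^{-2}\le1$.

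If a matrix $K'$ has rank at most one on each block of a partition, then
$$
\sum_Re_1(B[R])^2\le9\,\mathbb E(K-K')^2. \tag{6}
$$

Divide $[0,1]$ into $c$ equal intervals. Group the rows according to $\tilde a_i$ and the columns according to $\tilde b_j$. This gives at most $c^2$ blocks, which we call *active*. On any block $R$ inside one of them, the vectors $(\tilde a_i,\tilde x_i)$ and $(\tilde b_j,\tilde y_j)$ have total variance at most $t:=T+c^{-2}$. The nuclear norm of a product is at most the product of the Frobenius norms, so $\Phi(R)\le t$.

*Repeated splitting.* In round $\ell=0,\dots,c-1$, run Algorithm 1 on each active block, with its conditional weights and with $L=2^{-\ell}c/t$. By (2), the entropy is at most $2^{-\ell}c$.

Keep the resulting blocks whose relative weight is at least $\exp(-16\cdot2^{-\ell}c)$. By Markov's inequality, the others have total relative weight at most $1/16$. Lemma 2.2 completes the kept blocks to a partition of the active block with at most $5\exp(16\cdot2^{-\ell}c)$ members. The added blocks are the active ones of the next round.

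The blocks kept in round $\ell$ have total weight at most $16^{-\ell}$. By Cauchy–Schwarz, they satisfy $\sum|R|\bar K(R)\le4^{-\ell}$. Theorem 4.1 therefore gives
$$
\sum_{R\text{ kept}}|R|\,v(R)\le\sum_{\ell\ge0}\left(48\cdot2^{-\ell}\frac tc+576\cdot4^{-\ell}\frac{t^2}{c^2}\right)=96\frac tc+768\frac{t^2}{c^2}. \tag{7}
$$

*The approximation.* On the blocks still active at the end, take $K'=\tilde a\tilde b^T$. They contribute at most $16^{-c}T^2\le T^2/c^2$ to $\mathbb E(K-K')^2$.

On a kept block $R$, the row means and column means lie in $[0,2c]$. Group them into intervals of length $1/c$, which divides $R$ into at most $4c^4$ parts. On each part, $\bar K(R)+\alpha_i+\beta_j$ is within $1/c$ of a constant, and we take this constant as $K'$. The contribution of $R$ is at most $|R|(2v(R)+2/c^2)$.

The error bound now follows from (6) and (7). The number of blocks is at most $c^2\cdot5^ce^{32c}\cdot4c^4\le e^{40c}$. ∎

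### 5.2 The error bound

**Theorem 5.2.** *Let $A\ne0$ be nonnegative, $p\in[0,1]$ and $\epsilon\in(0,1)$. There is a partition $\mathcal P$ with $E(\mathcal P)\le\epsilon\|A\|_F$ and at most*
$$
\exp\left(C\sqrt{\rho_p(A)}\ \epsilon^{-2/(2-p)}\right)
$$
*blocks. Consequently, for every $k\ge2$,*
$$
e_k(A)\le C\left(\frac{\sqrt{\rho_p(A)}}{\log k}\right)^{1-p/2}\|A\|_F. \tag{8}
$$

*Proof.* Normalize $\|A\|_F=1$, and write $\rho=\rho_p(A)$ and $a=p/(2-p)$. We construct partitions $\mathcal P_l$ with $E(\mathcal P_l)\le2^{-l}$, starting from a single block.

To obtain $\mathcal P_{l+1}$, apply Lemma 5.1 to every block of $\mathcal P_l$ with
$$
c_l=\big\lceil C_1\sqrt\rho\,2^{l(1+a)}\big\rceil .
$$
We have $\sum_R\|A[R]\|_F^2=1$. Cauchy–Schwarz and Lemma 2.1 thus give
$$
E(\mathcal P_{l+1})^2\le C\left(\frac{\sqrt\rho\,2^{-l(1-a)}}{c_l}+\frac{1+\rho}{c_l^2}\right)\le C\left(\frac1{C_1}+\frac2{C_1^2}\right)4^{-l}.
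$$
This is at most $4^{-l-1}$ when $C_1$ is a large enough absolute constant.

Stop at the first $l$ with $2^{-l}\le\epsilon$. The logarithm of the number of blocks is at most
$$
40\sum_{j<l}c_j\le C\sqrt\rho\,\epsilon^{-(1+a)},
$$
and $1+a=2/(2-p)$. Solving for $\epsilon$ gives (8). If the resulting $\epsilon$ is at least one, (8) is trivial. ∎

The cases $p=0$ and $p=1$ are the two inequalities in (1).

### 5.3 Rank-one residues

The Rank-one Residue Iteration of [10] improves one term of a factorization at a time, by fitting it to the residue left by the other terms. The bound (8) holds at every factorization where no single term can be improved.

**Corollary 5.3.** *Let $Y=Y_1+\dots+Y_k$ with $k\ge4$. Suppose that each $Y_t$ is a best nonnegative approximation of rank at most one to $R_t=A-\sum_{s\ne t}Y_s$. Then (8) holds with $\|A-Y\|_F$ in place of $e_k(A)$.*

*Proof.* Let $\|A\|_F=1$. Optimality of the scale of $Y_t$ gives $\langle A-Y,Y_t\rangle=0$. As in [10, Section 3], it follows that $\langle A-Y,Y\rangle=0$ and $\|Y\|_F\le1$. By nonnegativity $\sum\|Y_t\|_F^2\le1$, so $\|Y_t\|_F\le k^{-1/2}$ for some $t$.

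Let $Z\ge0$ have rank one and unit norm. Comparing this $Y_t$ with the multiples of $Z$ gives
$$
\langle A-Y,Z\rangle\le\langle R_t,Z\rangle\le\|Y_t\|_F\le k^{-1/2}.
$$
Now let $Y^*$ be an optimal NMF with $k'=\lfloor\sqrt k\rfloor$ terms. The squared norms of its terms also sum to at most one, so the norms sum to at most $\sqrt{k'}$. Hence
$$
\|A-Y\|_F^2=\langle A-Y,A-Y^*\rangle+\langle A-Y,Y^*\rangle\le\|A-Y\|_F\,e_{k'}(A)+k^{-1/4}.
$$
Thus $\|A-Y\|_F\le e_{k'}(A)+k^{-1/8}$, and (8) applies. ∎

**Remark 2.** The hypothesis is stronger than stationarity. The rank-one subproblem is NP-hard for a general residue [9]. We also make no claim that the cuts in Algorithm 1 can be found efficiently.

### 5.4 Variants

Scaling rows and columns by positive numbers does not change the rank. This freedom gives two further results. The first approximates a joint distribution of low rank by a mixture of product distributions. Here $|Z|_1$ is the sum of the absolute values of the entries of $Z$.

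**Corollary 5.4.** *Let $P\ge0$ have rank $r$ and $|P|_1=1$, and let $\epsilon\in(0,1)$. There is a sum $Y$ of at most $\exp(C\sqrt r(\log r+1/\epsilon))$ nonnegative rank-one matrices with $|P-Y|_1\le\epsilon$.*

*Proof.* Remove the zero rows and columns. For positive probability vectors on a block, put
$$
\|Z\|_{\mu,\nu}=\Big(\sum_{ij} \frac{Z_{ij}^2}{\mu_i\nu_j}\Big)^{1/2}\ge|Z|_1 .
$$
We maintain a partition in which each block has its own weights, and let $S$ be the sum of the weighted norms of the submatrices $P[R]$. Start with one block and the marginals of $P$. The matrix $(P_{ij}/\sqrt{\mu_i\nu_j})$ has spectral norm at most one by Cauchy–Schwarz, so $S\le\sqrt r$.

Apply Theorem 5.2, with $p=0$ and error $\eta$, to each weighted block, and give the new blocks their conditional weights. By Cauchy–Schwarz, the weighted norms of the errors on the new blocks sum to at most $\eta S$.

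On a new block with approximation $ab^T\ne0$, replace the weights by their averages with $a/|a|_1$ and $b/|b|_1$. The norm of the error at most doubles, and the norm of $ab^T$ becomes at most $2|ab^T|_1$. So the new value of $S$ is at most $2(1+\eta S)+2\eta S$.

After $\lceil\log_2r\rceil$ rounds with $\eta=1/8$, we have $S\le5$. One last round with $\eta=\epsilon/5$ completes the proof. ∎

The second result concerns Boolean matrices that are only close to a matrix of rank $r$. Their classical communication complexity is known to be $O(r)$ [8]. For product distributions we recover the bound $O(\sqrt r)$ that [15] gives for the exact rank.

**Corollary 5.5.** *Let $F$ be a $0/1$ matrix whose entries are within $1/3$ of those of a matrix $X$ of rank $r\ge1$. For every product distribution $\mu\times\nu$ and every $\delta\in(0,1)$, a deterministic protocol with $O(\sqrt{r/\delta})$ bits computes $F$ with error probability at most $\delta$.*

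*Proof.* Apply Theorem 5.2 to the nonnegative matrix $(\sqrt{\mu_i}(X_{ij}+\frac13)\sqrt{\nu_j})$, with $p=0$ and $\epsilon^2=\delta/200$. We obtain a function of the form $a_ib_j$ on each block that is within $5\epsilon/3$ of $X+\frac13$ in $L^2(\mu\times\nu)$. The test $a_ib_j\ge5/6$ differs from $F_{ij}$ only where the error is at least $1/6$. This has probability at most $\delta/2$.

A partition is a protocol tree, and a tree with $k$ leaves can be simulated with $O(\log k)$ bits [12, Lemma 2.8]. Inside a block, divide the values of $a_i$ into $O(1/\delta)$ intervals, each consisting of a single value or having conditional weight at most $\delta/2$. The row player names the interval. The column player can then decide the test except with probability $\delta/2$. ∎

## 6 Examples

The lower bounds use the fact that an inner product still fluctuates on every large block. This idea comes from work on the Gap-Hamming problem [3, 19]. We need a sharp constant, which the following computation provides.

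Let $x,y\in\mathbb R^N$ be independent random vectors. Reveal their coordinates in opposite orders, and put
$$
d_i=x_i-\mathbb E[x_i\mid x_1,\dots,x_{i-1}],\qquad d_i'=y_i-\mathbb E[y_i\mid y_{i+1},\dots,y_N].
$$
Each of these families is centered and orthogonal. Let $\gamma_i=\|d_i\|_{L^2}\|d'_i\|_{L^2}$. We have $\mathbb E[x_ld_i]=0$ for $l<i$ and $\mathbb E[y_ld'_i]=0$ for $l>i$. Hence the functions $\phi_i=d_id_i'/\gamma_i$, defined when $\gamma_i>0$, are centered and orthonormal, and
$$
\mathbb E\big[\langle x,y\rangle\,\phi_i\big]=\gamma_i. \tag{9}
$$

### 6.1 Arbitrary nonnegative factors

In this subsection, rows and columns are indexed by $\{-1,1\}^N$ with uniform weights, and $g=\langle x,y\rangle/\sqrt N$. We write $\|\cdot\|$ for the $L^2$ norm, which is proportional to the Frobenius norm. The functions $1$, $g$ and $g^2-1$ are orthogonal, with squared norms $1$, $1$ and $2-2/N$.

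**Lemma 6.1.** *Let $Y$ be a sum of $k$ nonnegative rank-one matrices. For $a\in\mathbb R$ and $\delta\in(0,1)$, the function $Z=1-\delta-(g-a)^2$ satisfies*
$$
\mathbb E[ZY]\le\sqrt k\,e^{-\delta N/4}\,\|Y\|.
$$

*Proof.* Each term $Y_t$ is $w_t$ times the density of a product distribution. Let $D_t$ be the divergence of that distribution from the uniform one. Under it, Pinsker's inequality and the chain rule give
$$
\sum_i(1-\mathbb Ed_i^2)+\sum_i(1-\mathbb Ed_i'^2)\le2D_t .
$$
By (9) and Bessel's inequality, the variance of $g$ is then at least $\frac1N\sum\gamma_i^2\ge1-2D_t/N$. So $\mathbb E[ZY_t]\le0$ if $D_t\le\delta N/2$.

For the other terms, Jensen's inequality gives $\|Y_t\|^2\ge w_t^2e^{D_t}$, and hence $\mathbb E[ZY_t]\le w_t\le e^{-\delta N/4}\|Y_t\|$. Finally, $\sum\|Y_t\|^2\le\|Y\|^2$ by nonnegativity. ∎

Squares of shifted inner products are standard examples for exact factorization [6]. With a suitable shift they also resist approximation.

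**Theorem 6.2.** *For $N\ge2$, the matrix $A=(g+2)^2$ has rank at most $N^2$. If $e_k(A)\le\|A\|_F/30$, then $k\ge10^{-4}e^{N/16}$.*

*Proof.* The rank is at most $1+N+\binom N2\le N^2$. With $a=4/5$ and $\delta=1/8$, we have
$$
A=5+4g+(g^2-1),\qquad Z=-0.765+1.6\,g-(g^2-1).
$$
Thus $\mathbb E[ZA]\ge0.575$, $\|A\|^2\le43$ and $\|Z\|\,\|A\|\le15$. If $\|A-Y\|\le\|A\|/30$, then $\mathbb E[ZY]\ge0.075$ and $\|Y\|\le7$. Lemma 6.1 gives the result. ∎

Since $\rho_p(A)\le\operatorname{rank}A$, Theorems 5.2 and 6.2 together determine the order of the exponent in Problem 1.

**Corollary 6.3.** *For every $p\in[0,1]$ and every fixed $\epsilon\in(0,1/30]$, the least $k$ in Problem 1 is $\exp(\Theta(\sqrt\rho))$ as $\rho\to\infty$.*

**Remark 3.** A small SVD error cannot replace a small effective rank. As in [10], consider the nonnegative part of a low-rank matrix. Take $A=[X]_+$, where $X=1+g/s$ has rank $r=N+1$ and $s\ge1$. Hoeffding's inequality gives $\|A-X\|\le2e^{-s^2/4}$.

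With $a=1/s$ and $\delta=1/(2s^2)$, we have $\mathbb E[ZX]=1/(2s^2)$ and $\|Z\|\le3$. An optimal NMF $Y$ with $k$ terms has $\|Y\|\le\|A\|\le\sqrt2$, so Lemma 6.1 gives
$$
\|A-Y\|\ge\frac1{6s^2}-2e^{-s^2/4}-\sqrt k\,e^{-N/(8s^2)}.
$$
Fix a large $s$, and let $N\to\infty$ with $\log k\sim N^{3/4}$. This rules out any general inequality $e_k(A)\le C\|A-A_r\|_F+C\sqrt r\,\|A\|_F/\log k$, where $A_r$ is the truncated SVD.

### 6.2 Rank-one blocks

For approximations built from partitions, the dependence on $k$ in the rank bound is also optimal.

**Theorem 6.4.** *Let $1\le\sqrt r\le\log k\le r/1500$. There is a nonzero matrix $A\ge0$ of rank at most $r$ such that every partition with at most $k$ blocks satisfies*
$$
E(\mathcal P)\ge\frac{\sqrt r}{1500\log k}\,\|A\|_F .
$$

*Proof.* Put $q=32(\log k)/r$. Let $\mu$ be the law on $\{0,1\}^r$ with independent coordinates of mean $q$. Take $K_{xy}=\langle x,y\rangle$ and $A_{xy}=\sqrt{\mu_x\mu_y}\,K_{xy}$. Since $rq^2\ge1$, we have $\|A\|_F\le\sqrt2\,rq^2$.

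Write $D(\pi\|q)$ for the divergence between two Bernoulli laws. For every $\pi\in[0,1]$,
$$
\pi(1-\pi)\ge q/4-2D(\pi\|q).
$$
Indeed, $\pi(1-\pi)\ge q/4$ on $[q/2,1/2]$, and $D(\pi\|q)\ge q/8$ outside this interval.

Consider a block with $|R|\ge1/(2k)$, under its conditional weights. Apply the last inequality to the conditional means of the coordinates, and use $\gamma_i\ge\min(\mathbb Ed_i^2,\mathbb Ed_i'^2)$. The chain rule gives
$$
\sum_i\gamma_i\ge\frac{rq}4-2\log(2k)\ge\frac{rq}8 .
$$
The function $\sum_i\phi_i$ has $L^2$ norm at most $\sqrt r$. As a weighted matrix, it has spectral norm at most one. Pair it with $K$, and split $K$ into its best rank-one approximation on $R$ and the remainder. By (9),
$$
\frac{rq}8\le\frac{\|A[R]\|_F+\sqrt r\,e_1(A[R])}{\sqrt{|R|}} .
$$

The blocks considered have total weight at least $1/2$. Multiplying by $|R|$, summing and using Cauchy–Schwarz gives $rq/16\le\|A\|_F+\sqrt r\,E(\mathcal P)$. Our range of $k$ ensures $\sqrt2\,rq^2\le rq/32$. Hence $E(\mathcal P)\ge\sqrt r\,q/32$, and
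$$
\frac{E(\mathcal P)}{\|A\|_F}\ge\frac1{32\sqrt2\,\sqrt r\,q}\ge\frac{\sqrt r}{1500\log k}.
$$
∎

## 7 Conclusion

At a fixed small relative error, a nonnegative matrix with $r$ significant singular values needs $\exp(\Theta(\sqrt r))$ nonnegative rank-one terms in the worst case. Here $r$ may be the rank or any effective rank $\rho_p$ with $p\le1$. The square-root bound known for Boolean matrices therefore holds, in the Frobenius sense, for all nonnegative real matrices.

Three questions remain open. We have not determined the best dependence on $\epsilon$ when the supports of the terms may overlap. Our proof does not cover Schatten norms with $1<p<2$. Finally, we do not know whether a partition as good as that of Theorem 5.2 can be found efficiently.
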